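# Norm-Bounded ReLU Networks with Perturbed Biases Are Locally Shallow: Closed Forms and a Three-Quarters Law for Feature Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

SmoothHess explains a ReLU network near an input through the Hessian of its Gaussian smoothing. We ask what this matrix is made of, and how much of the network's behavior it accounts for. We study networks of bounded depth with arbitrary weights of bounded spectral norm. The biases are randomly perturbed, at a scale that exceeds the input noise by a factor polylogarithmic in the width. We prove that such a network is *locally shallow*: in mean square, its gradient is close to that of an explicit one-hidden-layer network, obtained from two forward passes and one backward pass. This gives approximate closed forms for the interactions of every order. Under a non-degeneracy condition it also gives a universal law. In expectation and to leading order, SmoothHess removes three quarters of the squared error left by SmoothGrad. The best explanation of order $k$ leaves the fraction $\mathrm{Cat}_{k-1}/4^{k-1}$ of that error, where $\mathrm{Cat}_n$ is the $n$-th Catalan number.

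## 1 Introduction

Anyone who acts on a model's prediction needs to know which features drive it and how those features act together. For a smooth model, Taylor's theorem organizes the answer. The gradient gives importances, the Hessian gives pairwise interactions, and the remainder shows that higher orders can be ignored in a small neighborhood.

Taylor's theorem is of little help for ReLU networks. It applies only inside one linear region, while a neighborhood of practical size meets a vast number of regions. Torop et al. [1] therefore introduced *SmoothHess*, the Hessian of the network after Gaussian smoothing, as a companion to SmoothGrad [2]. They estimate it from gradient calls and find that it improves local fidelity. Their sample bound grows linearly with the input dimension $d$, and their estimator stores $d^2$ numbers.

Two questions remain. Which parts of the network produce these interactions? And how much of the local behavior do pairwise interactions explain?

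In this work we answer both through a substitute for Taylor's theorem, in which the local model is a one-hidden-layer ReLU network. The weights are arbitrary and the biases carry random noise of scale $\tau$. Let $\sigma$ be the scale of the input noise after the first weight matrix, and put $\eta=\sigma/\tau$. Our bounds hide factors polynomial in a spectral-norm parameter of the network and polylogarithmic in $N/\eta$, where $N$ is the number of neurons. For bounded norms and depth, $\eta$ therefore need only be inverse-polylogarithmic in $N$. On the order of $\eta N$ neurons may then switch under a single perturbation.

We make four **main contributions**:

- **Local shallowness.** With perturbed biases, the gradient of a deep network differs from that of an explicit shallow network by $\tilde O(\sigma^2\eta^{3/2})$ in mean square. The nonlinear part of a non-degenerate network has the larger size $\sigma^2\eta$.
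- **Closed forms.** Up to this error, SmoothHess and its higher-order analogues are sums of rank-one terms, one for each neuron. Multiplying a vector by the resulting matrix takes two passes.
- **A three-quarters law.** For non-degenerate networks with perturbed biases and small $\eta$, the best explanations of orders $1,2,3,4,\dots$ have expected squared errors in the proportions $1:\frac14:\frac18:\frac5{64}:\cdots$, to leading order.
- **A limit for fixed networks.** The same proportions hold for any fixed ReLU network whose kinks meet the data, when the noise vanishes and the input is averaged over a density.

Sec. 2 discusses earlier work and Sec. 3 fixes the setting. Sec. 4 defines the shallow surrogate and states the results. Sec. 5 compares them with the measurements in [1], and Sec. 6 lists limitations. All proofs are in the appendix.

## 2 Related Work

**Smoothed Explanations:** SmoothGrad [2] and SmoothHess [1] are computed by sampling. A cheaper alternative replaces each ReLU by SoftPlus [3, 4]. Dombrowski et al. [4] relate this to input smoothing for a single neuron. Hill et al. [5] approximate SmoothGrad by averaging the derivative of each nonlinearity separately.

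**Gaussian Noise in Networks:** The closest construction to ours is the two-stage linearization of Bibi et al. [6] and Alfadly et al. [7]. It keeps one ReLU layer, linearizes everything before and after it, and is evaluated experimentally. Our surrogate adds up such corrections over all layers, uses a different base point, and comes with an error bound. Moment propagation [8, 9] instead treats each layer as Gaussian. Wu et al. [10] prove guarantees for cumulant propagation, assuming independent Gaussian weights and polynomial activations.

**Local Structure of ReLU Networks:** With random weights, ReLU networks are locally close to linear [11]. Their gradients along a line can resemble Brownian motion [12]. Bietti and Bach [13] show that deep and shallow ReLU kernels have the same spectral decay, because they share a singularity on the diagonal. For the network's covariance kernel that singularity has exponent $3/2$, which is the infinite-width, random-weight counterpart of our law. Hanin and Rolnick [14] bound the expected density of kinks using bounded bias densities, and Özkan and Hirsch [15] compute it for Gaussian networks. We take from [14] the idea that random biases can stand in for genericity, in the spirit of smoothed analysis [16].

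In contrast to these works, we identify the leading nonlinear term of a finite network with arbitrary weights, with an error that depends only polylogarithmically on the width.

## 3 Technical Preliminary

**ReLU Network Background:** Write $t_+=\max(t,0)$, and let $\|\cdot\|$ be the Euclidean or spectral norm. A network has $N$ hidden neurons in $L$ layers. Its pre-activations $z\in\mathbb R^N$ and the output to be explained are
$$z=Ux+b+Wz_+,\qquad f(x)=c^Tz_+,\qquad \|c\|\le1. \tag{1}$$
The matrix $W$ is strictly block lower triangular with respect to the layers, so skip connections are allowed. Up to scaling and an affine term, $f$ may be a logit, a regression output or an internal neuron.

Let $\overline W\in\mathbb R^{L\times L}$ hold the spectral norms of the blocks of $W$, and put
$$B=\|(I-\overline W)^{-1}\|\ge1 .$$
A plain feed-forward network whose hidden matrices have norm at most one has $B\le L$.

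Fix an input $x_0$ and a covariance $\Sigma$. For $\delta\sim\mathcal N(0,I_d)$, let $F(\delta)=f(x_0+\Sigma^{1/2}\delta)$, and let $z(\delta)$ be the corresponding pre-activations. Put $V=U\Sigma^{1/2}$ and $\sigma=\|V\|>0$.

**Perturbed Biases:** The weights, $x_0$ and $\Sigma$ are deterministic.

**Assumption 1.** *The bias vector $b$ has a density $e^{-Q}$, where $Q\in C^1(\mathbb R^N)$ satisfies*
$$Q(b+v)\le Q(b)+\nabla Q(b)^Tv+\|v\|^2/(2\tau^2)\quad\text{for all }b,v.$$
*Moreover, $\eta:=\sigma/\tau\le1/2$.*

The main example is $b\sim\mathcal N(b^0,\tau^2I)$ with $b^0$ arbitrary. Some condition on the biases is needed. If $b=0$ and $x_0=0$, shrinking the noise only rescales $F$ and does not simplify it.

Put $\ell=20\log(N/\eta)$. Throughout, $\tilde O(X)$ denotes a quantity of absolute value at most $C(B\ell)^CX$ for an absolute constant $C$. In particular, it hides no dependence on $d$. We write $\mathbb E_\delta$ for the average over $\delta$ alone, and $\mathbb E$ for the average over all randomness.

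**Interactions and Fidelity:** The interaction tensor of order $k$ is
$$T_k(F)=\nabla_u^k\,\mathbb E_\delta F(u+\delta)\big|_{u=0}.$$
SmoothGrad is $\Sigma^{-1/2}T_1$ and SmoothHess is $\Sigma^{-1/2}T_2\Sigma^{-1/2}$. The error of the best explanation of order $k$ is
$$R_k(F)=\min_{\deg P\le k}\mathbb E_\delta\,(F(\delta)-P(\delta))^2,$$
where $P$ ranges over polynomials. We use two classical facts.

**Lemma 1** (Hermite expansion [17]). *For Lipschitz $F$, with $\|\cdot\|_{\rm Fr}$ the Frobenius norm,*
$$R_k(F)=\sum_{m>k}\frac{\|T_m(F)\|_{\rm Fr}^2}{m!},\qquad \mathbb E_\delta\|\nabla F\|^2=\sum_{m\ge1}\frac{\|T_m(F)\|_{\rm Fr}^2}{(m-1)!}.$$
*Hence $R_k(F)\le\operatorname{Var}_\delta F\le\mathbb E_\delta\|\nabla F\|^2$. Up to a constant term, the minimizers for $k=1,2$ are $T_1^T\delta$ and $T_1^T\delta+\frac12\delta^TT_2\delta$.*

Thus $R_1$ is the error of SmoothGrad and $R_2$ is the error of SmoothGrad together with SmoothHess, each with the best intercept.

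**Lemma 2** (Gaussian concentration and the Maurey–Pisier inequality [18, 19]). *Let $\phi$ be $K$-Lipschitz, $t>0$ and $p\ge2$. Then*
$$\mathbb P(|\phi(\delta)-\mathbb E\phi|>t)\le2e^{-t^2/(2K^2)},\qquad \|\phi-\mathbb E\phi\|_{L^p}\le\tfrac\pi2\sqrt p\,\|\nabla\phi\|_{L^p},$$
*where $\|\nabla\phi\|_{L^p}^p=\mathbb E_\delta\|\nabla\phi\|^p$.*

## 4 The Shallow Surrogate

**Construction:** We freeze one activation pattern and let each neuron depart from it on its own.

**Definition 1** (Shallow surrogate). Draw an independent $\xi\sim\mathcal N(0,I_d)$ and put
$$\nu=\tfrac12\big(z(\xi)+z(-\xi)\big),\qquad D=\operatorname{diag}(D_j),\qquad D_j=\mathbf 1\{\nu_j>0\}.$$
The linear network with pattern $D$ has derivatives
$$J=(I-WD)^{-1}V,\qquad A=(I-WD)^{-1}W,\qquad \alpha=c+A^TDc,\qquad g=J^TDc.$$
Let $w_j^T$ be row $j$ of $J$, and let $s_j=\|w_j\|$. The surrogate is
$$S(\delta)=g^T\delta+\sum_{j=1}^N\alpha_j\Big[(\nu_j+w_j^T\delta)_+-D_j(\nu_j+w_j^T\delta)\Big]. \tag{2}$$

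Here $w_j$ is the input gradient of neuron $j$, and $\alpha_j$ is the sensitivity of the output to its activation. Two forward passes give $\nu$, and one backward pass gives $\alpha$ and $g$. The matrix $J$ need not be formed, since a product with $J$ or $J^T$ is one pass. Terms with $s_j=0$ vanish and are omitted from all sums that divide by $s_j$.

The base point is $\nu$, and not $z(0)$, for a reason. Every switching neuron adds a nonnegative amount to its frozen activation. In a wide network these amounts can accumulate and shift a later neuron by more than the noise itself. The average of the two passes includes this shift.

**Theorem 1** (Local shallowness). *Under Assumption 1,*
$$\mathbb E\operatorname{Var}_\delta(F-S)\ \le\ \mathbb E\,\|\nabla F(\delta)-\nabla S(\delta)\|^2\ =\ \tilde O\big(\sigma^2\eta^{3/2}\big).$$

**Stein's Lemma in the Biases:** A neuron is close to its threshold with probability about $\eta$. One would like to conclude that effects involving two neurons are of lower order. The obstacle is that moving one bias changes the states of many later neurons, and hence changes $\alpha$. Bounding the affected paths one at a time loses powers of the width.

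We avoid this by using $\nu$ as the coordinate system on bias space. In these coordinates $J$, $A$ and $\alpha$ depend only on signs. The coordinates are dependent, but they obey an integration-by-parts inequality. For $G:\mathbb R^N\to\mathbb R$, let
$$\mathcal I_jG(\nu)=\int_0^{\nu_j}G(\nu_1,\dots,\nu_{j-1},t,\nu_{j+1},\dots,\nu_N)\,dt.$$

**Lemma 3.** *Under Assumption 1, fix $\xi$ and $j$. If $G$ is measurable and both $G$ and $\mathcal I_jG$ are bounded, then*
$$|\mathbb E_b\,G(\nu)|\le\frac B\tau\Big(\sqrt{2\ell}\ \mathbb E_b|\mathcal I_jG(\nu)|+2e^{-\ell/2}\|\mathcal I_jG\|_\infty\Big). \tag{3}$$

The path from $0$ to $\nu_j$ changes no sign, so $J$, $A$ and $\alpha$ are constant along it. Lemma 3 is proved in App. A and Theorem 1 in App. B.

**Interactions in Closed Form:** Let $\varphi_s$ be the density of $\mathcal N(0,s^2)$, and let $\varphi=\varphi_1$.

**Corollary 1.** *For $k\ge2$,*
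$$T_k(S)=\sum_j\alpha_j\,\varphi_{s_j}^{(k-2)}(\nu_j)\,w_j^{\otimes k}. \tag{4}$$
*Under Assumption 1,*
$$\sum_{k\ge1}\frac{\mathbb E\|T_k(F)-T_k(S)\|_{\rm Fr}^2}{(k-1)!}=\tilde O(\sigma^2\eta^{3/2}).$$
*Further, let $\hat s_j^2=\frac1n\sum_{i\le n}(J\xi_i)_j^2$ for $n\ge3$ fresh standard Gaussian vectors $\xi_i$. Then*
$$\hat T_2=J^T\operatorname{diag}\big(\alpha_j\varphi_{\hat s_j}(\nu_j)\big)J\quad\text{satisfies}\quad \mathbb E\|\hat T_2-T_2(F)\|_{\rm Fr}^2=\tilde O\big(\sigma^2\eta\,(\eta^{1/2}+1/n)\big).$$

After $n+3$ passes, $\hat T_2$ is stored in $O(N)$ numbers beyond the network. Each further two passes give its product with a vector, such as the interactions of one pixel with all others. Eq. (4) also assigns each interaction to the neurons that cause it. The proof is in App. C.

By Lemma 1, $\|T_2(F)-T_2(S)\|_{\rm Fr}^2\le\mathbb E_\delta\|\nabla F-\nabla S\|^2$ holds for every network, without Assumption 1. The right side is a scalar average, so a user can estimate it on the model at hand.

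**The Three-Quarters Law:** Define
$$\theta_k=\frac{\Gamma(k-\frac12)}{\sqrt\pi\,k!}=\frac{\mathrm{Cat}_{k-1}}{4^{k-1}},\qquad(\theta_1,\theta_2,\theta_3,\theta_4)=\big(1,\tfrac14,\tfrac18,\tfrac5{64}\big).$$
With $\lambda=\sqrt{\sigma\tau}$, define also
$$\kappa=\frac{\tau}{2\lambda}\,\mathbb E\sum_j\alpha_j^2\,(s_j/\sigma)^3\,\mathbf 1\{|\nu_j|\le\lambda\},\qquad \omega=\mathbb E\sum_j\alpha_j^4.$$
The dimensionless number $\kappa$ is a weighted density of neurons at threshold. We call a family of networks *non-degenerate* if $\kappa$ is bounded below. The number $\omega$ is small when the output's sensitivity is spread over many neurons.

**Theorem 2** (Universal proportions). *Under Assumption 1, uniformly in $k\ge1$,*
$$\mathbb E\,R_k(F)=\frac{\sigma^3}{\tau}\left(\frac{\theta_k\,\kappa}{3\sqrt\pi}+\tilde O(\eta^{1/4})\right), \tag{5}$$
$$\mathbb E\,\big|R_k(F)-\theta_kR_1(F)\big|=\frac{\sigma^3}{\tau}\ \tilde O\Big(\eta^{1/4}+\sqrt{\omega/\eta}\Big). \tag{6}$$

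The proof, in App. D, shows that the nonlinear parts of the terms in (2) are nearly orthogonal and that their offsets are locally nearly uniform.

To read the theorem, take a non-degenerate family with $B$ bounded and $\eta\log^{C'}(2N)\to0$, for a large absolute constant $C'$. Then:

- $\mathbb ER_k/\mathbb ER_1\to\theta_k$. SmoothHess removes three quarters of SmoothGrad's error, and no quadratic explanation removes more.
- Each higher order keeps a fixed share of the nonlinearity as the neighborhood shrinks.
- $\mathbb E\operatorname{Var}_\delta(F-S)/\mathbb ER_1\to0$. With the best intercept, the three-pass surrogate beats every polynomial explanation of any fixed degree.
- $\mathbb E\|T_2\|_{\rm Fr}^2=2\,\mathbb E(R_1-R_2)$ has order $\sigma^2\eta$, so Corollary 1 bounds a relative error.

If $\omega/\eta$ is similarly small, then (6) gives these proportions for a typical single draw of the biases, up to an error $o(\sigma^3/\tau)$.

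Non-degeneracy holds at every width for well-conditioned weights, with no randomness in them.

**Proposition 1.** *Consider a plain feed-forward network with $L$ hidden layers of width $M$, and let $\Lambda\ge1$. Suppose that:*

- *the hidden-to-hidden matrices have singular values in $[1/\Lambda,\Lambda]$, and $\|V\|_{\rm Fr}^2\ge M\sigma^2/\Lambda^2$;*
- *$c$ has entries $\pm M^{-1/2}$ on the last layer and is zero elsewhere;*
- *$b\sim\mathcal N(b^0,\tau^2I)$, with $\|Ux_0+b^0\|^2\le\Lambda^2\tau^2M$ and $\eta\le1/2$.*

*Then $B\le L\Lambda^L$ and $\kappa\ge\kappa_0(L,\Lambda)>0$.*

**Fixed Networks:** If the noise tends to zero with the network held fixed, an average over inputs can replace Assumption 1. This statement is elementary, because only one kink is then seen at a time. It covers convolutional networks with shared biases.

**Proposition 2.** *Let $f$ be any ReLU network, let $p$ be a continuous density with compact support, and let $\Sigma=\varepsilon^2I$. For $k\ge1$,*
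$$\lim_{\varepsilon\to0}\varepsilon^{-3}\,\mathbb E_{x_0\sim p}R_k(F)=\frac{\theta_k}{3\sqrt\pi}\int\big\|[\nabla f]\big\|^2\,p\,d\mathcal H^{d-1}.$$
*The integral is over the facets between linear regions, and $[\nabla f]$ is the jump of the gradient. If the SmoothGrad and SmoothHess models use the intercept $f(x_0)$, as in [1], their errors obey the same formula with $\theta_1$ and $\theta_2$ replaced by $3-\sqrt2$ and $(4\sqrt2-3)/8$.*

Propositions 1 and 2 are proved in Apps. E and F.

## 5 Comparison with Published Experiments

**Setup:** We run no new experiments. Torop et al. [1] report the mean squared errors of SmoothGrad (SG) and of SmoothHess with SmoothGrad (SH+SG) on balls of radius $0.25$, $0.5$ and $1$.

For their intercept, Proposition 2 predicts the error ratio
$$8(3-\sqrt2)/(4\sqrt2-3)\approx4.77.$$
It also predicts that both errors grow as the cube of the radius. For a generic smooth function the exponents would be $4$ and $6$. Table 1 is computed from their reported values.

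| Model and output | Ratio at 0.25 | Ratio at 0.5 | Ratio at 1 | Exponent, SG | Exponent, SH+SG |
|---|---|---|---|---|---|
| MNIST, logit | 4.7 | 5.3 | 5.8 | 3.2 | 3.1 |
| MNIST, neuron | 4.3 | 4.3 | 4.5 | 3.1 | 3.0 |
| FMNIST, logit | 4.6 | 6.8 | 6.0 | 3.2 | 3.0 |
| FMNIST, neuron | 5.0 | 5.0 | 4.4 | 3.1 | 3.2 |
| ResNet-18, logit | 13.3 | 3.9 | 4.1 | 2.6 | 3.5 |
| ResNet-18, neuron | 16.0 | 7.9 | 5.2 | 3.0 | 3.8 |
| ResNet-101, logit | 4.1 | 4.5 | 4.8 | 3.0 | 2.9 |
| **Predicted** | **4.77** | **4.77** | **4.77** | **3** | **3** |

*Table 1: SG error divided by SH+SG error, and the growth exponent of each error between radii 0.25 and 1.*

**Results:** The median of the 21 ratios is $4.8$, and 18 of them lie between $3.9$ and $6.8$. The three exceptions belong to ResNet-18 at the smaller radii. The agreement is only indicative. These networks are not known to satisfy Assumption 1, the errors are measured on balls, and the smoothing scale was tuned.

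Eq. (4) also suggests a reading of the SoftPlus baseline. The SoftPlus Hessian is a sum of the same shape, with one bandwidth $1/\beta$ in place of the individual $s_j$. Since $s_j$ scales with the noise, the best $\beta$ should be inversely proportional to the radius. The values selected in [1] for the MNIST logit are $400$, $200$ and $95$.

## 6 Conclusion and Future Work

We showed that a norm-bounded deep ReLU network with perturbed biases behaves, under small Gaussian noise, like an explicit one-hidden-layer network. Its interactions are approximately sums over neurons near threshold. In the non-degenerate case, their expected weight is divided among the orders in universal proportions.

**Limitations:** The parameter $B$ can be exponential in the depth, and the hidden factors are not optimized. The bounds therefore give scaling laws and are not numerical guarantees for current models. Theorems 1 and 2 need noise in every neuron's bias, so they do not cover shared convolutional biases. They also do not cover SoftMax outputs or worst-case perturbations. It remains open whether surrogates with $r$ hidden layers achieve errors of order $\eta^{\Omega(r)}$ with only logarithmic dependence on the width.

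## A Proof of Lemma 3

### A.1 Preliminary

In Apps. A–E we absorb $Ux_0$ into $b$ and divide $V$ and $b$ by $\tau$. This divides $F$ and $S$ by $\tau$, so we may assume $\tau=1$ and $\sigma=\eta$. Superscripts denote layers.

The matrix $(I-\overline W)^{-1}=\sum_{i<L}\overline W^i$ has nonnegative entries. Hence, entrywise for $t,r\in\mathbb R^L$,
$$t\le r+\overline Wt\quad\Longrightarrow\quad t\le(I-\overline W)^{-1}r. \tag{7}$$
Applied to the norms of the layers of a vector, (7) gives $\|(I-WD')^{-1}\|\le B$ for every diagonal $D'$ with entries in $[0,1]$. Also $\|W\|\le\|\overline W\|\le B$. Therefore
$$s_j\le\|J\|\le B\eta,\qquad\|A\|\le B^2,\qquad\|\alpha\|\le2B^2. \tag{8}$$

### A.2 Main Result

**Change of variables.** For fixed $\xi$, the block $\nu^l$ equals $b^l$ plus a function of the biases in earlier layers. So $b\mapsto\nu$ is a bijection, and it preserves Lebesgue measure by Fubini's theorem. Its inverse $\Psi$ is piecewise linear and has the same triangular form. The density of $\nu$ is $\pi(\nu)=e^{-Q(\Psi(\nu))}$.

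**The inverse is $B$-Lipschitz.** With $y=\frac12(z(\xi)-z(-\xi))$, Eq. (1) gives
$$y=V\xi+W\,\frac{(\nu+y)_+-(\nu-y)_+}2,\qquad b=\nu-W\,\frac{(\nu+y)_++(\nu-y)_+}2.$$
Compare two values of $\nu$, writing $\mathrm d$ for differences. Put $r_l=\|\mathrm d\nu^l\|$ and $t_l=r_l+\|\mathrm dy^l\|$. In layer $l$, each of the two fractions changes by at most $t_l$ in norm.

The first equation gives $t\le r+\overline Wt$. The second, together with (7), gives
$$\|\mathrm db^l\|\le(r+\overline Wt)_l\le\big((I-\overline W)^{-1}r\big)_l.$$
Thus $\|\mathrm db\|\le B\|\mathrm d\nu\|$.

**The score is sub-Gaussian.** Let $v$ be the right derivative of $\Psi$ in $\nu_j$, viewed as a function of $b$. Then $\|v\|\le B$, and $v^l$ depends only on earlier layers of $b$. Put $\Xi=\nabla Q(b)^Tv$.

We use the adapted-shift argument familiar from Girsanov's theorem. For real $t$, the triangular map $b\mapsto b+tv(b)$ preserves Lebesgue measure. Assumption 1 then gives
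$$1=\int e^{-Q(b+tv(b))}\,db\ge e^{-t^2B^2/2}\,\mathbb E_b\,e^{-t\Xi}.$$
It follows that $\mathbb E_b\Xi^2\le B^2$ and $\mathbb P(|\Xi|>B\sqrt{2\ell})\le2e^{-\ell}$.

**Integration by parts.** The function $\pi\,\mathcal I_jG$ is integrable and locally absolutely continuous in $\nu_j$. Its derivative in $\nu_j$ is $\pi\,(G-\Xi\,\mathcal I_jG)$, which is also integrable. This derivative therefore integrates to zero, so
$$\mathbb E_bG=\mathbb E_b[\Xi\,\mathcal I_jG].$$
Split according to whether $|\Xi|\le B\sqrt{2\ell}$, and apply Cauchy–Schwarz on the complement. This gives (3). ∎

## B Proof of Theorem 1

### B.1 Preliminary

We apply Lemma 3 conditionally on $\xi$ and $\delta$, and then average. In every application $\|\mathcal I_jG\|_\infty=\tilde O(1)$, and at most $N^2$ terms are summed. Since $e^{-\ell/2}=(\eta/N)^{10}$, the last term of (3) contributes $\tilde O(\eta^{10})$ in total. The symbol $\lesssim$ suppresses such contributions, as well as factors $C(B\ell)^C$.

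Call a function of $\nu$ *$j$-stable* if it depends on $\nu_j$ only through its sign. All entries of $J$, $A$ and $\alpha$ are $j$-stable for every $j$. Moreover, $w_j$ depends only on layers before that of neuron $j$.

Let $Y\ge0$ be bounded and $j$-stable, let $\psi\ge0$ be bounded and integrable, and let $a>0$ not depend on $\nu_j$. Then $|\mathcal I_j(Y\psi(\nu_j/a))|\le Ya\int\psi$, and Lemma 3 gives
$$\mathbb E\big[Y\psi(\nu_j/a)\big]\lesssim\mathbb E[Ya]\int\psi. \tag{9}$$

Put $u=4B\eta\ell$ and $\chi_j=\mathbf 1\{|\nu_j|\le u\}$. A special case of (9) is
$$\mathbb E[Y\chi_j]\lesssim\eta\,\mathbb EY. \tag{10}$$

### B.2 Main Result

The first inequality of the theorem is Lemma 1. We prove the gradient bound in five steps.

**Step 1: An exact decomposition.** Define diagonal matrices $\Delta$ and $\tilde\Delta$ by
$$\Delta_j=\mathbf 1\{z_j(\delta)>0\}-D_j,\qquad\tilde\Delta_j=\mathbf 1\{\nu_j+w_j^T\delta>0\}-D_j.$$
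For almost every $\delta$, the Jacobian $J_\delta$ of $z$ satisfies $J_\delta=V+W(D+\Delta)J_\delta$. Hence $\|J_\delta\|\le B\eta$ and
$$J_\delta=J+A\Delta J_\delta. \tag{11}$$
Consequently $\nabla F=J_\delta^T(D+\Delta)c=g+J_\delta^T\Delta\alpha$, while $\nabla S=g+J^T\tilde\Delta\alpha$. Subtracting and using (11) again,
$$\nabla F-\nabla S=J_\delta^T\big[(\Delta-\tilde\Delta)\alpha+\Delta\beta\big],\qquad\beta:=A^T\tilde\Delta\alpha. \tag{12}$$

**Step 2: Only neurons near threshold switch.** For fixed $b$, let
$$\mu_j=\mathbb E_\delta z_j(\delta),\qquad\gamma_j=\inf_{w\in\mathbb R^d}\|\nabla z_j-w\|_{L^\ell}\le B\eta.$$
As a function of $\xi$, the coordinate $\nu_j$ has mean $\mu_j$. Its gradient $\frac12(\nabla z_j(\xi)-\nabla z_j(-\xi))$ has $L^\ell$ norm at most $\gamma_j$. By Lemma 2 and Markov's inequality, the event
$$\mathcal E=\big\{|\nu_j-\mu_j|\le5\sqrt\ell\,\gamma_j\ \text{ for all }j\big\}$$
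fails with probability at most $Ne^{-\ell}$. Since $\ell>13$, we have $|\nu_j-\mu_j|\le u/2$ on $\mathcal E$.

Let $\mathcal G$ be the event that $|z_j(\delta)-\mu_j|\le u/2$ and $|w_j^T\delta|\le u/2$ for all $j$. For every $b$ and $\xi$, Lemma 2 gives
$$\mathbb P_\delta(\mathcal G^c)\le4Ne^{-2\ell^2}\le e^{-\ell^2}.$$

On $\mathcal E\cap\mathcal G$, both $\Delta_j$ and $\tilde\Delta_j$ vanish unless $\chi_j=1$. Off this event, (12) still has norm $\tilde O(1)$. Therefore
$$\mathbb E\|\nabla F-\nabla S\|^2\lesssim\eta^2(E_1+E_2), \tag{13}$$
where
$$E_1=\mathbb E\sum_j\alpha_j^2\chi_j(\Delta_j-\tilde\Delta_j)^2,\qquad E_2=\mathbb E\sum_i\chi_i\beta_i^2.$$

**Step 3: Bounding $E_2$.** We have $\beta_i=\sum_jA_{ji}\tilde\Delta_j\alpha_j$ and $A_{ii}=0$. For $j\ne i$ and fixed $\delta$, the quantity $\tilde\Delta_j$ is $i$-stable. So $\beta_i$ is $i$-stable. Apply (10), then the bound $\tilde\Delta_j^2\le\chi_j$ on $\mathcal G$, and then (10) again:
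$$E_2\lesssim\eta\,\mathbb E\|\beta\|^2\lesssim\eta\,\mathbb E\sum_j\alpha_j^2\chi_j\lesssim\eta^2. \tag{14}$$

**Step 4: The linearization error of each neuron.** Put
$$e_j=z_j(\delta)-\nu_j-w_j^T\delta,\qquad q_j^2=\sum_iA_{ji}^2\chi_i.$$
On $\mathcal E\cap\mathcal G$, row $j$ of (11) gives $\|\nabla z_j-w_j\|\le B\eta q_j$. The same norm is always at most $2B\eta$. Hence, on $\mathcal E$,
$$\gamma_j\le\|\nabla z_j-w_j\|_{L^\ell}\le B\eta\,(q_j+2e^{-\ell}).$$
The function $z_j-\mu_j-w_j^T\delta$ has mean zero in $\delta$. The variance bound of Lemma 1 therefore gives, on $\mathcal E$,
$$\mathbb E_\delta|e_j|\le\|\nabla z_j-w_j\|_{L^2}+|\nu_j-\mu_j|\le(1+5\sqrt\ell)\,B\eta\,(q_j+2e^{-\ell}). \tag{15}$$

The weight $\alpha_j^2A_{ji}^2$ is $i$-stable, and $\sum_iA_{ji}^2\le\|A\|^2$. By (10),
$$\mathbb E\sum_j\alpha_j^2q_j^2=\sum_{i,j}\mathbb E\big[\alpha_j^2A_{ji}^2\chi_i\big]\lesssim\eta\,\mathbb E\big[\|\alpha\|^2\|A\|^2\big]\lesssim\eta.$$
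Cauchy–Schwarz gives $\mathbb E\sum_j\alpha_j^2q_j\lesssim\eta^{1/2}$. Combining this with (15) and $\mathbb P(\mathcal E^c)\le Ne^{-\ell}$,
$$\mathbb E\sum_j\alpha_j^2\min(u,|e_j|)\lesssim\eta^{3/2}. \tag{16}$$

**Step 5: Bounding $E_1$.** Fix $\xi$ and $\delta$. The bias $b_j$ cancels in $z_j(\delta)-\nu_j$, so this difference depends only on earlier layers of $\nu$. The same holds for $w_j^T\delta$.

As a function of $\nu_j$, the quantity $(\Delta_j-\tilde\Delta_j)^2$ is therefore the indicator of a fixed interval of length $|e_j|$. For $G=\alpha_j^2\chi_j(\Delta_j-\tilde\Delta_j)^2$ we obtain
$$|\mathcal I_jG|\le\alpha_j^2\min(u,|e_j|).$$
Lemma 3 and (16) give $E_1\lesssim\eta^{3/2}$.

With (13) and (14), the total is $\tilde O(\eta^{7/2})$. Undoing the scaling gives $\tilde O(\sigma^2\eta^{3/2})$. ∎

## C Proof of Corollary 1

Let $Z$ be a standard normal variable. The second derivative of $t\mapsto\mathbb E(t+sZ)_+$ is $\varphi_s$, which gives (4). The bound on the sum over $k$ follows from Theorem 1 and Lemma 1 applied to $F-S$.

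For real numbers $x_j$, the inequality $2|x_ix_j|\le x_i^2+x_j^2$ gives
$$\sum_{i,j}|x_ix_j|(w_i^Tw_j)^2\le\sum_jx_j^2\|Jw_j\|^2\le\|J\|^2\sum_jx_j^2s_j^2. \tag{17}$$

Conditionally on $\nu$, the ratio $\hat s_j/s_j$ is distributed as a variable $Y>0$ with $nY^2$ chi-squared on $n$ degrees of freedom. Put $\psi_n(t)=\mathbb E(\varphi_Y(t)-\varphi(t))^2$. This function is bounded, because $\mathbb EY^{-2}=n/(n-2)\le3$. By (17),
$$\mathbb E\|\hat T_2-T_2(S)\|_{\rm Fr}^2\le B^2\eta^2\,\mathbb E\sum_j\alpha_j^2\,\psi_n(\nu_j/s_j).$$

By scaling, $\|\partial_y\varphi_y\|_{L^2(\mathbb R)}$ is a constant multiple of $y^{-3/2}$. Thus
$$\|\varphi_y-\varphi\|_{L^2(\mathbb R)}^2\le C(y^{-1/2}-1)^2\le C(1-y^2)^2/y.$$
Since $\mathbb E(1-Y^2)^4=O(n^{-2})$, Cauchy–Schwarz gives $\int\psi_n=O(1/n)$. Eq. (9) now yields $\mathbb E\|\hat T_2-T_2(S)\|_{\rm Fr}^2\lesssim\eta^3/n$. The triangle inequality completes the proof. ∎

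## D Proof of Theorem 2

### D.1 Preliminary

For $m\ge2$, the normalized Hermite coefficient of $(t+Z)_+$ of order $m$ is $h_m(t)=\varphi^{(m-2)}(t)/\sqrt{m!}$. For $k\ge1$, let $r_k(t)=\sum_{m>k}h_m(t)^2$. This is an even function.

Up to an affine function of $Z$, the variable $(t+Z)_+$ equals $(\pm Z-|t|)_+$. Hence
$$r_k(t)\le r_1(t)\le\int_0^\infty y^2\varphi(y+|t|)\,dy\le\tfrac12e^{-t^2/2},\qquad\int_{|t|}^\infty r_1\le e^{-t^2/2}. \tag{18}$$

Plancherel's theorem gives $\int h_m^2=\Gamma(m-\frac32)/(2\pi\,m!)$. These terms telescope, because
$$\frac{\Gamma(m-\frac32)}{m!}=\frac23\left[\frac{\Gamma(m-\frac32)}{(m-1)!}-\frac{\Gamma(m-\frac12)}{m!}\right].$$
Therefore
$$\int_{\mathbb R}r_k=\frac{\Gamma(k-\frac12)}{3\pi\,k!}=\frac{\theta_k}{3\sqrt\pi}. \tag{19}$$

### D.2 Main Result

Put $t_j=\nu_j/s_j$ and $\rho_{ij}=w_i^Tw_j/(s_is_j)$. For standard normals with correlation $\rho$, the normalized Hermite polynomials of degree $m$ have covariance $\rho^m$, and different degrees are orthogonal. So
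$$R_k(S)=\sum_{i,j}\alpha_i\alpha_js_is_j\sum_{m>k}h_m(t_i)h_m(t_j)\rho_{ij}^m.$$
Let $R_k^\circ=\sum_j\alpha_j^2s_j^2r_k(t_j)$ be the diagonal part. By (9), $\mathbb ER_k^\circ\lesssim\eta^3$.

**Step 1: The off-diagonal part.** Only powers $m\ge2$ occur. Cauchy–Schwarz in $m$ and (18) give
$$|R_k(S)-R_k^\circ|\le\sum_{i\ne j}|\alpha_i\alpha_j|\,s_is_j\,\rho_{ij}^2\,e^{-t_i^2/4}e^{-t_j^2/4}.$$
For $i\ne j$, the quantity $t_j$ is $i$-stable. Apply (9) in coordinate $i$, then in coordinate $j$, and then use (17):
$$\mathbb E|R_k(S)-R_k^\circ|\lesssim\mathbb E\sum_{i\ne j}|\alpha_i\alpha_j|(w_i^Tw_j)^2\lesssim\eta^4.$$
In particular, $\mathbb ER_k(S)\lesssim\eta^3$.

**Step 2: From $S$ to $F$.** Since $\sqrt{R_k}$ is a seminorm,
$$|R_k(F)-R_k(S)|\le R_k(F-S)+2\sqrt{R_k(F-S)\,R_k(S)}.$$
Theorem 1 gives $\mathbb ER_k(F-S)\lesssim\eta^{7/2}$. By Cauchy–Schwarz and Step 1,
$$\mathbb E|R_k(F)-R_k^\circ|\lesssim\eta^{13/4}. \tag{20}$$

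**Step 3: Proof of (5).** Here $\lambda=\eta^{1/2}$. Let
$$G_j=\alpha_j^2s_j^2r_k(t_j)-\frac{\theta_k}{3\sqrt\pi}\,\alpha_j^2s_j^3\,\frac{\mathbf 1\{|\nu_j|\le\lambda\}}{2\lambda}.$$
By (19) and evenness, the integral of $G_j$ in $\nu_j$ over each half-line is zero. So $|\mathcal I_jG_j|$ equals the absolute value of the integral beyond $\nu_j$. By (18),
$$|\mathcal I_jG_j|\le\alpha_j^2s_j^3\big(e^{-t_j^2/2}+\mathbf 1\{|\nu_j|\le\lambda\}\big).$$
Lemma 3 followed by (9) gives
$$\Big|\mathbb ER_k^\circ-\frac{\theta_k\kappa}{3\sqrt\pi}\,\eta^3\Big|=\Big|\sum_j\mathbb EG_j\Big|\lesssim\mathbb E\sum_j\alpha_j^2s_j^3(s_j+\lambda)\lesssim\eta^{7/2}.$$
Together with (20), this proves (5).

**Step 4: Proof of (6).** Let $\psi=r_k-\theta_kr_1$ and $X_j=\alpha_j^2s_j^2\psi(t_j)$, so that $R_k^\circ-\theta_kR_1^\circ=\sum_jX_j$. We have $|\psi|\le r_1$, and $\psi$ integrates to zero over each half-line. By (9),
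$$\sum_j\mathbb EX_j^2\lesssim\mathbb E\sum_j\alpha_j^4s_j^5\lesssim\eta^5\omega.$$

For $i\ne j$, the variable $X_i$ is $j$-stable, so $|\mathcal I_j(X_iX_j)|\le|X_i|\,\alpha_j^2s_j^3e^{-t_j^2/2}$. Apply Lemma 3, and then (9) in coordinates $j$ and $i$:
$$\sum_{i\ne j}|\mathbb EX_iX_j|\lesssim\mathbb E\sum_{i\ne j}\alpha_i^2s_i^3\,\alpha_j^2s_j^4\lesssim\eta^7.$$
Hence $\mathbb E|\sum_jX_j|\lesssim\eta^3\big(\sqrt{\omega/\eta}+\eta^{1/2}\big)$. Using (20) for the orders $k$ and $1$ proves (6). No constant in the argument depends on $k$. ∎

## E Proof of Proposition 1

The finite series for $(I-\overline W)^{-1}$ gives $B\le L\Lambda^L$.

Write $\nu_j=\zeta_j+\bar\nu_j$, where $\zeta_j\sim\mathcal N(0,1)$ is the noise in $b_j$. It is independent of $(\bar\nu_j,s_j)$. By (7), $\|z(\pm\xi)\|\le B\|b\pm V\xi\|$. Since $V$ has at most $M$ nonzero rows,
$$\mathbb E\|\bar\nu\|^2\le\mathbb E\|\nu\|^2\le C_1M,\qquad C_1=B^2(\Lambda^2+L+1).$$

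Let $a_l=(M\eta^2)^{-1}\,\mathbb E\sum_{j\in\text{layer }l}s_j^2$. By hypothesis $a_1\ge\Lambda^{-2}$. Suppose that $a_l\ge a>0$, and put $K=B\sqrt{2C_1/a}$. Markov's inequality and $s_j\le B\eta$ give
$$\frac1M\,\mathbb E\sum_{j\in\text{layer }l}(s_j/\eta)^2\,\mathbf 1\{|\bar\nu_j|\le K\}\ge a-\frac{B^2C_1}{K^2}=\frac a2. \tag{21}$$

A neuron with $|\bar\nu_j|\le K$ is active with conditional probability at least $\mathbb P(Z>K)$. The block $J^{l+1}$ is a hidden-to-hidden matrix times $D^lJ^l$. Therefore
$$a_{l+1}\ge\Lambda^{-2}\,\mathbb P(Z>K)\,a/2.$$
By induction, (21) holds for $l=L$ with $a$ and $K$ depending only on $L$ and $\Lambda$.

In the last layer $\alpha_j^2=1/M$. Also, if $|\bar\nu_j|\le K$, then $|\nu_j|\le\lambda$ has conditional probability at least $2\lambda\varphi(K+1)$. Keeping only this layer in the definition of $\kappa$ and applying Jensen's inequality to (21),
$$\kappa\ge\varphi(K+1)\,(a/2)^{3/2}.\qquad∎$$

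## F Proof of Proposition 2

In this section constants may depend on $f$, $p$ and $d$. Choose finitely many distinct hyperplanes such that $f$ is affine on each cell of their arrangement. Put $\varrho=\varepsilon\log(1/\varepsilon)$.

Since $f$ is Lipschitz, each error in the proposition is $O(\varepsilon^2)$ uniformly in $x_0$. The points of the support of $p$ within distance $\varrho$ of two hyperplanes have volume $O(\varrho^2)$. They contribute $o(\varepsilon^3)$.

At any other $x_0$, the function $f$ agrees on the ball of radius $\varrho$ with an affine function plus at most one ReLU term. Replace $f$ by this simpler function. Gaussian tails show that $F$ changes in $L^2$ by less than any power of $\varepsilon$, and $F(0)$ is unchanged. So each error changes by $o(\varepsilon^3)$.

If there is no ReLU term, the error is zero. Otherwise write $x_0=y+\varepsilon t\mathbf n$, with $y$ on the hyperplane and $\mathbf n$ its unit normal. The error of order $k$ is then $\varepsilon^2\|[\nabla f](y)\|^2r_k(t)$. The volume element is $\varepsilon\,dt\,d\mathcal H^{d-1}(y)$. Dominated convergence and (19) give the first claim.

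For the intercept $f(x_0)$, let $a(t)=\mathbb E(t+Z)_+-t_+$. The two residuals differ from the optimal ones by the constants $a(t)$ and $a(t)-\varphi(t)/2$. So $r_1$ and $r_2$ are replaced by $r_1+a^2$ and $r_2+(a-\varphi/2)^2$.

The Fourier transform of $a$ is $y\mapsto(1-e^{-y^2/2})/y^2$. Plancherel's theorem gives
$$\int a^2=\frac{2-\sqrt2}{3\sqrt\pi},\qquad\int a\varphi=\frac{2-\sqrt2}{2\sqrt\pi},\qquad\int\varphi^2=\frac1{2\sqrt\pi}.$$
In units of $1/(3\sqrt\pi)$, the two integrals are therefore
$$1+(2-\sqrt2)=3-\sqrt2\qquad\text{and}\qquad\frac14-\frac{2-\sqrt2}2+\frac38=\frac{4\sqrt2-3}8.\qquad∎$$
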